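# A Short Proof of Surrogate Assisted Semi-supervised Inference for High Dimensional Risk Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hou, Guo and Cai showed that outcome surrogates and a large unlabeled sample permit $\sqrt n$-inference for an individual risk, even if the high dimensional risk model is dense and mis-specified. Their proof combines restricted strong convexity results, two oracle inequalities obtained by case analysis, and nine remainder estimates. We give a short proof from first principles, for the same estimator and under the same dimension condition. We bound each convex loss from below by a Lipschitz loss and compare the resulting empirical process with a linear one whose penalized supremum has a closed form. This controls score and curvature together and gives the rates of all three penalized estimators in the procedure. One second moment bound then serves both the normal approximation and the variance estimation.

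## 1 Introduction

Electronic health records supply predictors $X$ and imperfect proxies $S$ of a disease outcome $Y$ for many patients. The outcome itself usually requires chart review, so it is known for only $n$ of the $N$ patients. If the regression of $Y$ on $X$ has more than $n$ relevant coefficients, the labeled records cannot determine it. The regression of $Y$ on $(X,S)$ may still be sparse, because good proxies carry most of the signal.

The surrogate assisted semi-supervised (SAS) procedure of Hou, Guo and Cai (2021), hereafter HGC, exploits this. It imputes the missing outcomes from a sparse model, fits the risk model to the completed data, and removes the bias of both fits. Their main result, Theorem 2, states that the studentized estimator of a linear prediction is asymptotically normal. It rests on their Theorem 1, which gives the rates of the fitted coefficients. Our numbering and comparisons refer to the arXiv version of their paper.

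The proof in HGC follows the framework of Negahban et al. (2010). Restricted strong convexity and the rate of the imputation fit are imported from that work and from Huang and Zhang (2012). The risk model and the debiasing direction each receive an oracle inequality. Each inequality is split into two cases, according to whether the error inherited from the previous fit dominates, and one case needs a cone condition derived from the KKT equations. Five remainder terms for the estimator and four for its variance are then bounded separately.

Cone arguments also appear in other work on penalized regression with estimated inputs. Chernozhukov, Nekipelov, Semenova and Syrgkanis (2018) choose the penalty to dominate the first stage error, and Bradic, Ji and Zhang (2024) develop a cone-set analysis of least squares with imputed outcomes. Recent papers on semi-supervised regression study different estimators (Tian, Wu and Tan; Ying et al., 2026; Chen, Yan and Zhang, 2026). We know of no proof of the SAS theorem other than that of its authors.

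Our proof obtains all three rates from one lower bound on a sum of convex losses. It uses no restricted strong convexity theorem, separate score bound, cone, KKT equation, peeling or case distinction. The $L_1$ and $L_2$ rates come out of the same inequality. Beyond elementary inequalities, the only external result needed is Lyapunov's central limit theorem.

The ingredients have earlier sources. The closest in method is van de Geer (2008), who treats the Lasso with Lipschitz loss and bounded features by symmetrization, contraction and localization through convexity. Subtracting a quadratic term inside a Rademacher supremum is the offset idea of Liang, Rakhlin and Sridharan (2015). Our contraction step is the argument of Meir and Zhang (2003) for a one-sided form of the Ledoux and Talagrand (1991) inequality. The soft-thresholding bound is in the spirit of Donoho and Johnstone (1994) and Thrampoulidis, Oymak and Hassibi (2014). Measuring the inherited bias in Euclidean norm is the idea of HGC, and the second moment treatment of cross-fitting follows Chernozhukov, Chetverikov et al. (2018). Our contribution is to apply the offset argument to a tangent-line minorant of the whole loss, with an offset for which the final supremum is explicit.

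Sections 2 and 3 recall the model and the estimators, and Section 4 states the results. Complete proofs are in the Supplementary Material below.

## 2 Settings and Notations

Let $(Y_i,X_i,S_i)$, $i=1,\dots,N$, be i.i.d. copies of $(Y,X,S)\in\mathbb R\times\mathbb R^{p+1}\times\mathbb R^q$, where $p\ge2$ and the first coordinate of $X$ is one. Put $W=(X^\top,S^\top)^\top$. We observe $W_i$ for every $i$ and $Y_i$ for $i\le n$. Write $\mathscr L$ for the labeled data and $\rho=n/N$. HGC work with $\rho\to0$, and we allow any $\rho\in(0,1)$.

For a known link $g$, the parameters $\beta_0$ and $\gamma_0$ of the risk and imputation models solve

$$
\mathbb E[X\{Y-g(\beta_0^\top X)\}]=0,\qquad \mathbb E[W\{Y-g(\gamma_0^\top W)\}]=0. \tag{1}
$$

Neither model has to describe the conditional mean. Since $X$ is part of $W$,

$$
\mathbb E[X\{g(\gamma_0^\top W)-g(\beta_0^\top X)\}]=0. \tag{2}
$$

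The target is $g(x_{\rm new}^\top\beta_0)$ for a new covariate vector $x_{\rm new}\ne0$, independent of the data. We condition on $x_{\rm new}$ throughout and set

$$
x=x_{\rm new}/\|x_{\rm new}\|_2,\qquad H(\beta)=\mathbb E\{g'(\beta^\top X)XX^\top\},\qquad u_0=H(\beta_0)^{-1}x .
$$

**Notations.** Limits are taken as $n\to\infty$, and $N,p,q,x$ and the distribution may vary with $n$. The numbers of nonzero entries of $\gamma_0,\beta_0,u_0$ are $s_\gamma,s_\beta,s_u$. We count each as at least one, because an unpenalized intercept must be estimated even when it is zero. The vector $v_{-1}$ is $v$ without its intercept. The sub-Gaussian norm $\|\cdot\|_{\psi_2}$ is defined in Appendix C. The letter $C$ denotes constants that do not depend on $n$.

## 3 Methodology

All estimators in this section are due to HGC. With $G'=g$, we write their loss with the sign that makes it convex:

$$
\ell(y,t)=G(t)-yt .
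$$

Each argmin denotes any measurable choice of minimizer, or zero if there is none. The proofs show that minimizers exist with probability tending to one.

### 3.1 SAS Estimation of $\beta_0$

The two successive fits are

$$
\hat\gamma=\operatorname*{argmin}_\gamma\ \frac1n\sum_{i\le n}\ell(Y_i,\gamma^\top W_i)+\lambda_\gamma\|\gamma_{-1}\|_1,\qquad
\hat\beta=\operatorname*{argmin}_\beta\ \frac1N\sum_{i\le N}\ell(\tilde Y_i,\beta^\top X_i)+\lambda_\beta\|\beta_{-1}\|_1, \tag{3}
$$

where $\tilde Y_i=Y_i$ for $i\le n$ and $\tilde Y_i=g(\hat\gamma^\top W_i)$ for $i>n$.

### 3.2 SAS Inference for Individual Prediction

Fix $K\ge3$ and partition $\{1,\dots,N\}$ into folds $\mathcal F_1,\dots,\mathcal F_K$. Fold $k$ has $N_k$ members, of which $n_k$ are labeled. The folds are approximately equal, in the sense that

$$
n_k/n=1/K+O(n^{-1/2}),\qquad N_k/N=1/K+O(n^{-1/2}). \tag{4}
$$

Let $\hat\gamma^{(k)},\hat\beta^{(k)}$ be the fits (3) computed without fold $k$. Let $\hat\beta^{(k,k')}$ be the result when both fits omit folds $k$ and $k'$. The direction $u_0$ is estimated by

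$$
\hat u^{(k)}=\operatorname*{argmin}_u\ \frac1{2(N-N_k)}\sum_{k'\ne k}\sum_{i\in\mathcal F_{k'}}g'(\hat\beta^{(k,k')\top}X_i)(u^\top X_i)^2-u^\top x+\lambda_u\|u\|_1 . \tag{5}
$$

For $\eta=(\beta,\gamma,u)$ define

$$
A_i(\eta)=u^\top X_i\{Y_i-g(\gamma^\top W_i)\},\qquad B_i(\eta)=u^\top X_i\{g(\gamma^\top W_i)-g(\beta^\top X_i)\},
$$

$$
\zeta_i(\eta)=\mathbf 1(i\le n)A_i(\eta)+\rho B_i(\eta).
$$

Put $\eta_0=(\beta_0,\gamma_0,u_0)$ and $\hat\eta_k=(\hat\beta^{(k)},\hat\gamma^{(k)},\hat u^{(k)})$. In this notation, the debiased estimator of HGC and its variance estimator are

$$
\widehat{x^\top\beta}=\frac1K\sum_{k=1}^Kx^\top\hat\beta^{(k)}+\frac1n\sum_{k=1}^K\sum_{i\in\mathcal F_k}\zeta_i(\hat\eta_k),\qquad
\hat V_{\rm SAS}=\frac1n\sum_{k=1}^K\sum_{i\in\mathcal F_k}\zeta_i(\hat\eta_k)^2. \tag{6}
$$

The variance formula printed in HGC has $\hat\gamma$ in place of $\hat\gamma^{(k)}$ in the terms with $i>n$. Our proof covers both versions.

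## 4 Theory

### 4.1 Assumptions

We use the two assumptions of HGC. The constants in them are positive and do not vary with $n$.

**Assumption 1.**

a) $\|Y-g(\gamma_0^\top W)\|_{\psi_2}\le\nu_1$ and $\|Y-g(\beta_0^\top X)\|_{\psi_2}\le\nu_2$.

b) $0\le g'\le M$ and $|g''|\le M$.

**Assumption 2.**

a) $\|W\|_{\psi_2}\le\sigma_{\max}/\sqrt2$.

b) $\mathbb E[\{g'(\beta_0^\top X)\wedge1\}XX^\top]\succeq\sigma_{\min}^2I$ and $\mathbb E[\{g'(\gamma_0^\top W)\wedge1\}WW^\top]\succeq\sigma_{\min}^2I$.

c) $\mathbb E[\{Y-(1-\rho)g(\gamma_0^\top W)-\rho g(\beta_0^\top X)\}^2XX^\top]\succeq\sigma_{\min}^2I$.

HGC print the bound on $g''$ without the absolute value and use it in the two-sided form above. Unless stated otherwise, the penalties satisfy

$$
\lambda_\gamma\asymp\sqrt{\log(p+q)/n},\qquad \lambda_\beta\asymp\lambda_u\asymp\sqrt{\log(p)/N}. \tag{7}
$$

As in their oracle inequalities, every lower bound on a penalty is understood with a sufficiently large constant. This constant depends only on $K$ and the constants in the assumptions.

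### 4.2 Consistency of the SAS Estimation

**Theorem 1 (HGC).** *Let Assumptions 1 and 2 hold, with $s_\gamma\log(p+q)=o(n)$. There is a constant $c_0>0$ such that, for any $\lambda_\beta\gtrsim\sqrt{\log(p)/N}$ with $\sqrt{s_\beta}\lambda_\beta\le c_0$,*

$$
\|\hat\beta-\beta_0\|_2^2+\lambda_\beta\|\hat\beta-\beta_0\|_1=O_p\left(s_\beta\lambda_\beta^2+(1-\rho)^2\,\frac{s_\gamma\log(p+q)}n\right).
$$

The two terms on the left give the $L_2$ and $L_1$ rates of HGC. Under their condition $s_\beta\log p=o(N)$, the restriction $\sqrt{s_\beta}\lambda_\beta\le c_0$ holds for the penalty (7) and for the larger penalty they recommend for $L_1$ estimation. They do not display this restriction, but it is implicit in their proof, which bounds $\|\hat\beta-\beta_0\|_2\wedge1$. Appendix C.2 shows that the conclusion can fail if $\lambda_\beta$ has no upper limit.

### 4.3 $\sqrt n$-inference with Debiased SAS Estimator

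**Theorem 2 (HGC).** *Let Assumptions 1 and 2 hold, and suppose that*

$$
(1-\rho)^4\frac{s_\gamma^2\log^2(p+q)}n+\frac{\rho(s_\beta^2+s_\beta s_u)\log^2p}N+(1-\rho)^2\frac{s_\gamma s_u\log(p+q)\log p}N=o(1). \tag{8}
$$

*If $\limsup\rho=1$, suppose also that $s_\gamma\log(p+q)=o(n)$. Then, conditionally on $x_{\rm new}$,*

$$
\sqrt n\,\hat V_{\rm SAS}^{-1/2}\left(\widehat{x^\top\beta}-x^\top\beta_0\right)\xrightarrow{d}N(0,1).
$$

*Moreover $\hat V_{\rm SAS}-V_{\rm SAS}=o_p(1)$, where*

$$
\begin{aligned}
V_{\rm SAS}={}&\mathbb E[(u_0^\top X)^2\{Y-(1-\rho)g(\gamma_0^\top W)-\rho g(\beta_0^\top X)\}^2]\\
&+\rho(1-\rho)\,\mathbb E[(u_0^\top X)^2\{g(\gamma_0^\top W)-g(\beta_0^\top X)\}^2]
\end{aligned}
$$

*is bounded away from zero and infinity.*

Condition (8) is exactly the dimension condition of HGC. The extra clause concerns only a case outside their regime $\rho\to0$. Because $g$ is nondecreasing, the validity of their confidence interval follows at once.

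**Corollary 1.** *Let $z_{\alpha/2}$ be the upper $\alpha/2$ standard normal quantile. Under the conditions of Theorem 2, the interval with endpoints*

$$
g\left\{\|x_{\rm new}\|_2\left(\widehat{x^\top\beta}\pm z_{\alpha/2}\sqrt{\hat V_{\rm SAS}/n}\right)\right\}
$$

*covers $g(x_{\rm new}^\top\beta_0)$ with probability at least $1-\alpha+o(1)$. The coverage tends to $1-\alpha$ if $g$ is strictly increasing.*

## References

Bradic, J., W. Ji and Y. Zhang (2024). High-dimensional inference for dynamic treatment effects. *Annals of Statistics* 52. arXiv:2110.04924.

Chen, K., Z. Yan and Y. Zhang (2026). The roles of pre- and post-outcome surrogates in semi-supervised linear regression. arXiv:2611.36317.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

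Chernozhukov, V., D. Nekipelov, V. Semenova and V. Syrgkanis (2018). Regularized estimation of high-dimensional semiparametric nonlinear models. arXiv:1806.04823.

Donoho, D. L. and I. M. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 425–455.

Hou, J., Z. Guo and T. Cai (2021). Surrogate assisted semi-supervised inference for high dimensional risk prediction. arXiv:2105.01264. Published in *Journal of Machine Learning Research* 24(265), 1–58, 2023.

Huang, J. and C.-H. Zhang (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *Journal of Machine Learning Research* 13, 1839–1864.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Liang, T., A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.

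Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* 4, 839–860.

Negahban, S., P. Ravikumar, M. J. Wainwright and B. Yu (2010). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. arXiv:1010.2731.

Thrampoulidis, C., S. Oymak and B. Hassibi (2014). Simple error bounds for regularized noisy linear inverse problems. arXiv:1401.6578.

Tian, Y., P. Wu and Z. Tan. Semi-supervised regression analysis with model misspecification and high-dimensional data. *Statistica Sinica*, doi:10.5705/ss.202024.0261.

van de Geer, S. A. (2008). High-dimensional generalized linear models and the lasso. *Annals of Statistics* 36, 614–645.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Ying, C., S. Deng, Y. Ning, J. Zhao and H. Zhang (2026). Dependable exploitation of high-dimensional unlabeled data in an assumption-lean framework. arXiv:2603.27869.

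---

# Supplementary Material

Appendix A derives both theorems from one oracle inequality, which is proved in Appendix B. Appendix C records two standard sub-Gaussian bounds and the example mentioned after Theorem 1.

## A Proofs of Main Results

Fix constants $L,\kappa>0$. Consider a random vector $Z\in\mathbb R^d$, $d\ge2$, and a random three times differentiable function $f:\mathbb R\to\mathbb R$ with $f(0)=0$. We call the pair $(Z,f)$ *regular* if

$$
\|Z\|_{\psi_2}\le L,\quad \|f'(0)\|_{\psi_2}\le L,\quad 0\le f''\le L,\quad |f'''|\le L,\quad \mathbb E\{f''(0)ZZ^\top\}\succeq8\kappa I .
$$

In each application below, $L$ and $\kappa$ depend only on the constants in Assumptions 1 and 2.

**Lemma A1 (Oracle inequality).** *Let $\theta_0,z\in\mathbb R^d$ be nonrandom, let $s=\|\theta_0\|_0\vee1$, and let $Q$ be a random function with*

$$
Q(\theta_0+\delta)-Q(\theta_0)=\frac1m\sum_{i=1}^mf_i(Z_i^\top\delta)-z^\top\delta,\qquad m\to\infty .
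$$

*Suppose the indices split into at most $K$ blocks, each with a $\sigma$-field $\mathcal G$ that has the following property. On a $\mathcal G$-measurable event of probability tending to one, the pairs $(Z_i,f_i)$ of the block are i.i.d. and regular conditionally on $\mathcal G$. For $i$ in the block, put $\mu_i=\mathbb E\{f_i'(0)Z_i\mid\mathcal G\}$. Suppose that*

$$
b=\Big\|\frac1m\sum_{i=1}^m\mu_i-z\Big\|_2=o_p(1),\qquad C_0\sqrt{\log(d)/m}\le\lambda\le c_0/\sqrt s,
$$

*where $C_0,c_0>0$ are constants determined by $L,\kappa,K$. Then $Q(\theta)+\lambda\|\theta\|_1$ has a minimizer with probability tending to one, and any minimizer satisfies*

$$
\|\hat\theta-\theta_0\|_2^2+\lambda\|\hat\theta-\theta_0\|_1=O_p(s\lambda^2+b^2).
$$

*The same holds for the penalty $\lambda\|\theta_{-1}\|_1$.*

Different blocks may depend on each other in any way. This lets the lemma handle both imputation and cross-fitting. We abbreviate

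$$
r_\gamma=\sqrt{s_\gamma\log(p+q)/n},\qquad r_\beta=\sqrt{s_\beta\log(p)/N}+(1-\rho)r_\gamma,\qquad r_u=\sqrt{s_u\log(p)/N}.
$$

Moments of products of sub-Gaussian variables are bounded by Hölder's inequality and Lemma C1(a) without further comment.

### A.1 Proof of Theorem 1

For $\hat\gamma$, apply Lemma A1 with one block, trivial $\mathcal G$, $z=0$, $Z_i=W_i$ and

$$
f_i(t)=\ell(Y_i,\gamma_0^\top W_i+t)-\ell(Y_i,\gamma_0^\top W_i).
$$

Here $f_i'(0)=g(\gamma_0^\top W_i)-Y_i$ and $f_i''(t)=g'(\gamma_0^\top W_i+t)$, so the pairs are regular by Assumptions 1, 2a and 2b. By (1), $b=0$. Hence

$$
\|\hat\gamma-\gamma_0\|_2=O_p(r_\gamma)=o_p(1). \tag{A.1}
$$

For $\hat\beta$, take $z=0$, $Z_i=X_i$ and

$$
f_i(t)=\ell(\tilde Y_i,\beta_0^\top X_i+t)-\ell(\tilde Y_i,\beta_0^\top X_i).
$$

The labeled pairs form one block with trivial $\mathcal G$. As above, they are regular with $\mu_i=0$.

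The unlabeled pairs form a second block, which is i.i.d. given $\mathscr L$. For every fixed $\gamma$,

$$
\|g(\gamma^\top W)-g(\gamma_0^\top W)\|_{\psi_2}\le M\sigma_{\max}\|\gamma-\gamma_0\|_2. \tag{A.2}
$$

On the event $\|\hat\gamma-\gamma_0\|_2\le1$, the variable $f_i'(0)=g(\beta_0^\top X_i)-g(\hat\gamma^\top W_i)$ therefore has conditional sub-Gaussian norm at most $\nu_1+\nu_2+M\sigma_{\max}$. The higher derivatives of $f_i$ do not involve $\hat\gamma$, so this block is regular too. By (2) and (A.2),

$$
b=(1-\rho)\sup_{\|v\|_2=1}\mathbb E\left[v^\top X_N\{g(\gamma_0^\top W_N)-g(\hat\gamma^\top W_N)\}\mid\mathscr L\right]\le C(1-\rho)\|\hat\gamma-\gamma_0\|_2 .
$$

Lemma A1 and (A.1) give the theorem. ∎

### A.2 Proof of Theorem 2

#### Part 1: Estimation rates

Since $n/N^2=\rho/N$, the left side of (8) is of the same order as $nr_\beta^2(r_\beta+r_u)^2$. Thus (8) says that

$$
\sqrt n\,r_\beta(r_\beta+r_u)\to0. \tag{A.3}
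$$

As $\sqrt n\,r_\beta\ge(\sqrt\rho+1-\rho)\sqrt{\log2}\ge\sqrt{\log2}$, it follows that $r_\beta+r_u\to0$. Also $r_\gamma\to0$, either because $(1-\rho)r_\gamma\le r_\beta$ or by the extra clause of the theorem.

After one or two folds are removed, the labeled and total sample sizes are eventually at least $n/4$ and $N/4$. The unlabeled fraction is then at most $4(1-\rho)$. Applying (A.1) and Theorem 1 to these subsamples gives

$$
\|\hat\gamma^{(k)}-\gamma_0\|_2=O_p(r_\gamma),\qquad \|\hat\beta^{(k)}-\beta_0\|_2+\|\hat\beta^{(k,k')}-\beta_0\|_2=O_p(r_\beta). \tag{A.4}
$$

The eigenvalues of $H(\beta_0)$ lie in $[\sigma_{\min}^2,C]$, so $\|u_0\|_2\asymp1$. Furthermore,

$$
\|H(\beta)-H(\beta_0)\|_{\rm op}\le M\sup_{\|v\|_2=1}\mathbb E\{|(\beta-\beta_0)^\top X|(v^\top X)^2\}\le C\|\beta-\beta_0\|_2. \tag{A.5}
$$

Apply Lemma A1 to (5) with $\theta_0=u_0$, $z=x$ and $Z_i=X_i$. The blocks are the folds $\mathcal F_{k'}$, $k'\ne k$, each conditioned on the data outside it, and

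$$
f_i(t)=g'(\hat\beta^{(k,k')\top}X_i)\{(u_0^\top X_i)t+t^2/2\},\qquad i\in\mathcal F_{k'} .
$$

Here $|f_i'(0)|\le M|u_0^\top X_i|$, $0\le f_i''\le M$ and $f_i'''=0$. The conditional mean of $f_i''(0)X_iX_i^\top$ is $H(\hat\beta^{(k,k')})$. By (A.4) and (A.5), it dominates $\sigma_{\min}^2I/2$ with probability tending to one. So the blocks are regular.

Finally, $\mu_i-x=\{H(\hat\beta^{(k,k')})-H(\beta_0)\}u_0$, which gives $b=O_p(r_\beta)$. Hence

$$
\|\hat u^{(k)}-u_0\|_2=O_p(r_u+r_\beta). \tag{A.6}
$$

In particular, $\|\hat\eta_k-\eta_0\|_2=o_p(1)$ for each $k$.

#### Part 2: Asymptotic approximation

By (1) and (2), $A_i(\eta_0)$ and $B_i(\eta_0)$ have mean zero. For $\|\eta-\eta_0\|_2\le1$, each of $A_i(\eta)$ and $B_i(\eta)$ is a product of two factors of bounded sub-Gaussian norm. By Assumption 2a, (A.2) and its analogue for $\beta$, each factor is within $C\|\eta-\eta_0\|_2$ of its value at $\eta_0$ in that norm. Therefore

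$$
\begin{gathered}
\|A_i(\eta_0)\|_{L^4}+\|B_i(\eta_0)\|_{L^4}\le C,\\
\|A_i(\eta)-A_i(\eta_0)\|_{L^2}+\|B_i(\eta)-B_i(\eta_0)\|_{L^2}\le C\|\eta-\eta_0\|_2 .
\end{gathered}\tag{A.7}
$$

Let $\mathbb E_k$ denote expectation given the data outside fold $k$. For $i\in\mathcal F_k$ put $\Delta_i=\zeta_i(\hat\eta_k)-\zeta_i(\eta_0)$. On the event $\|\hat\eta_k-\eta_0\|_2\le1$,

$$
\frac1n\sum_{i\in\mathcal F_k}\mathbb E_k\Delta_i^2\le C\,\frac{n+N\rho^2}n\,\|\hat\eta_k-\eta_0\|_2^2=o_p(1). \tag{A.8}
$$

The $\Delta_i$ in fold $k$ are conditionally independent. The conditional Chebyshev and Markov inequalities turn (A.8) into

$$
\frac1{\sqrt n}\sum_{i\in\mathcal F_k}(\Delta_i-\mathbb E_k\Delta_i)=o_p(1),\qquad \frac1n\sum_{i\in\mathcal F_k}\Delta_i^2=o_p(1). \tag{A.9}
$$

It remains to compute the conditional means. Fix $\eta$ with $\|\eta-\eta_0\|_2\le1$. Put $\delta=\beta-\beta_0$ and $\bar H=\int_0^1H(\beta_0+t\delta)\,dt$. The parameter $\gamma$ cancels in $A_i+B_i$, so (1) gives

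$$
\mathbb E\{A_1(\eta)+B_1(\eta)\}=u^\top\mathbb E[X\{g(\beta_0^\top X)-g(\beta^\top X)\}]=-u^\top\bar H\delta .
$$

By (A.7), $|\mathbb EA_1(\eta)|+|\mathbb EB_1(\eta)|\le C\|\eta-\eta_0\|_2$. Using (4) and $x=H(\beta_0)u_0$, we obtain

$$
\begin{aligned}
\frac{x^\top\delta}K+\frac1n\sum_{i\in\mathcal F_k}\mathbb E\zeta_i(\eta)
&=\frac{x^\top\delta}K+\frac{n_k}n\mathbb EA_1(\eta)+\frac{N_k}N\mathbb EB_1(\eta)\\
&=\frac1K\{H(\beta_0)u_0-\bar Hu\}^\top\delta+O(n^{-1/2}\|\eta-\eta_0\|_2).
\end{aligned}
$$

By (A.5), the first term of the last line is at most $C(\|u-u_0\|_2+\|\delta\|_2)\|\delta\|_2$ in absolute value. Now set $\eta=\hat\eta_k$, which is independent of fold $k$. Then (A.3), (A.4) and (A.6) give

$$
\frac1Kx^\top(\hat\beta^{(k)}-\beta_0)+\frac1n\sum_{i\in\mathcal F_k}\mathbb E_k\Delta_i=o_p(n^{-1/2}).
$$

Summing over $k$ and using (6) and the first half of (A.9),

$$
\sqrt n\left(\widehat{x^\top\beta}-x^\top\beta_0\right)=\frac1{\sqrt n}\sum_{i=1}^N\zeta_i(\eta_0)+o_p(1). \tag{A.10}
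$$

#### Part 3: Variance estimation and conclusion

The variables $\zeta_i(\eta_0)$ are independent and centered, with

$$
\frac1n\sum_{i=1}^N\mathbb E\zeta_i(\eta_0)^2=\mathbb E\left[\{A_1(\eta_0)+\rho B_1(\eta_0)\}^2\right]+\rho(1-\rho)\,\mathbb E\left[B_1(\eta_0)^2\right]=V_{\rm SAS}.
$$

Assumption 2c and (A.7) give $\sigma_{\min}^2\|u_0\|_2^2\le V_{\rm SAS}\le C$, so $V_{\rm SAS}\asymp1$. Also by (A.7),

$$
\frac1{n^2}\sum_{i=1}^N\mathbb E\zeta_i(\eta_0)^4\le C\,\frac{n+N\rho^4}{n^2}\to0 .
$$

This is Lyapunov's condition, so $(nV_{\rm SAS})^{-1/2}\sum_i\zeta_i(\eta_0)\xrightarrow{d}N(0,1)$. By Chebyshev's inequality, the same bound gives $n^{-1}\sum_i\zeta_i(\eta_0)^2=V_{\rm SAS}+o_p(1)$. The triangle inequality in $\mathbb R^N$ and the second half of (A.9) give

$$
\Big|\hat V_{\rm SAS}^{1/2}-\Big\{\frac1n\sum_i\zeta_i(\eta_0)^2\Big\}^{1/2}\Big|\le\Big(\frac1n\sum_i\Delta_i^2\Big)^{1/2}=o_p(1).
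$$

Hence $\hat V_{\rm SAS}-V_{\rm SAS}=o_p(1)$. Together with (A.10), this proves the theorem.

If the unlabeled terms of $\hat V_{\rm SAS}$ use $\hat\gamma$, condition those terms on $\mathscr L$ as well as on the data outside their fold. By (A.1), the bound (A.8) and the second half of (A.9) still hold for them, so the conclusion is the same. ∎

## B Auxiliary Results

### B.1 A lower bound for a sum of convex losses

**Lemma B1.** *There are constants $a\ge1$ and $r_0>0$, depending only on $L$ and $\kappa$, with the following property. Let $(Z_i,f_i)$, $1\le i\le m$, be i.i.d. regular pairs, and put*

$$
\mu=\mathbb E\{f_1'(0)Z_1\},\qquad \tau=2a\left(\sqrt{m\log d}+\log d\right).
$$

*Then there is a random variable $R\ge0$ with $\mathbb ER\le a^2/\kappa$ such that*

$$
\sum_{i=1}^mf_i(Z_i^\top\delta)\ge m\mu^\top\delta+2\kappa m\|\delta\|_2^2-\tau\|\delta\|_1-R\qquad\text{for all }\|\delta\|_2\le r_0. \tag{B.1}
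$$

*Proof.* **A Lipschitz minorant.** Let $\phi_i$ equal $f_i$ on $[-1,1]$ and continue along the tangent lines at $\pm1$ outside this interval. Then $\phi_i$ is convex, $\phi_i\le f_i$, and $\phi_i$ is Lipschitz with constant $L_i=|f_i'(0)|+L$. For all real $t$,

$$
\phi_i(t)\ge f_i'(0)t+\tfrac12f_i''(0)t^2-L|t|^3 .
$$

For $|t|\le1$ this follows from Taylor's theorem. For $|t|>1$ it follows from $\phi_i(t)\ge f_i'(0)t$ and $f_i''(0)\le L$. Taking expectations and choosing $r_0$ small, we have for $\|\delta\|_2\le r_0$

$$
\mathbb E\phi_i(Z_i^\top\delta)\ge\mu^\top\delta+4\kappa\|\delta\|_2^2-C\|\delta\|_2^3\ge\mu^\top\delta+3\kappa\|\delta\|_2^2 .
$$

Thus (B.1) holds with

$$
R=\sup_{\delta\in\mathbb R^d}\Big[\sum_i\{\mathbb E\phi_i(Z_i^\top\delta)-\phi_i(Z_i^\top\delta)\}-h(\delta)\Big],\qquad h(\delta)=\kappa m\|\delta\|_2^2+\tau\|\delta\|_1 .
$$

The expression in brackets is continuous in $\delta$ and vanishes at zero, so $R$ is measurable and nonnegative. We must bound its mean.

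**Reduction to a linear process.** Let $(\tilde Z_i,\tilde\phi_i)$ be an independent copy of the sample, and let $\varepsilon_i$ be independent random signs. By Jensen's inequality and symmetry,

$$
\begin{aligned}
\mathbb ER&\le\mathbb E\sup_\delta\Big[\sum_i\varepsilon_i\{\tilde\phi_i(\tilde Z_i^\top\delta)-\phi_i(Z_i^\top\delta)\}-h(\delta)\Big]\\
&\le\mathbb E\sup_\delta\Big[2\sum_i\varepsilon_i\phi_i(Z_i^\top\delta)-h(\delta)\Big].
\end{aligned}
$$

The second step assigns half of $h$ to each of the two samples.

Fix the data and all signs except $\varepsilon_i$. Let $\Psi(\delta)$ collect the terms in the last bracket that do not involve $\varepsilon_i$. The average of the supremum over $\varepsilon_i=\pm1$ is

$$
\sup_{\delta,\delta'}\Big[\frac{\Psi(\delta)+\Psi(\delta')}2+\phi_i(Z_i^\top\delta)-\phi_i(Z_i^\top\delta')\Big]
\le\sup_{\delta,\delta'}\Big[\frac{\Psi(\delta)+\Psi(\delta')}2+L_i|Z_i^\top(\delta-\delta')|\Big].
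$$

Since $\delta$ and $\delta'$ can be interchanged, the absolute value can be dropped. The right side is then the same average with $\phi_i(t)$ replaced by $L_it$. Make this replacement for $i=1,\dots,m$ in turn, and put $\xi=2\sum_i\varepsilon_iL_iZ_i$. Maximizing one coordinate at a time, we get

$$
\mathbb ER\le\mathbb E\sup_\delta\{\xi^\top\delta-h(\delta)\}=\frac1{4\kappa m}\sum_{j=1}^d\mathbb E(|\xi_j|-\tau)_+^2. \tag{B.2}
$$

**A scalar bound.** Choose $a\ge1$, depending only on $L$, so that $\|2L_i\|_{\psi_2}\|Z_i\|_{\psi_2}\le a$. By Lemma C1(b), $\mathbb Ee^{t\xi_j}\le e^{ma^2t^2}$ for $|t|\le1/a$. Take $t=a^{-1}\min\{1,\sqrt{\log(d)/m}\}$, so that

$$
\log2\le ma^2t^2\le\log d,\qquad t\tau\ge2\log d .
$$

Since $y_+^2\le e^y$ for all real $y$,

$$
\mathbb E(|\xi_j|-\tau)_+^2\le t^{-2}e^{-t\tau}\,\mathbb Ee^{t|\xi_j|}\le\frac2{t^2d}.
$$

By (B.2), $\mathbb ER\le1/(2\kappa mt^2)\le a^2/\kappa$. ∎

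### B.2 Proof of Lemma A1

Take $C_0=8Ka$ and $c_0=\min(1,\kappa r_0/3)$. The bounds on $\lambda$ imply $\log d\le m$.

Apply Lemma B1 conditionally to each block and add the inequalities. The coefficients of $\|\delta\|_1$ sum to at most $4Ka\sqrt{m\log d}\le m\lambda/2$. The remainders sum to some $R=O_p(1)$, by the conditional Markov inequality. Hence, with probability tending to one,

$$
Q(\theta_0+\delta)-Q(\theta_0)\ge2\kappa\|\delta\|_2^2-b\|\delta\|_2-\frac\lambda2\|\delta\|_1-\frac Rm\qquad\text{for all }\|\delta\|_2\le r_0 .
$$

Let $T$ be the support of $\theta_0$ together with the intercept, so that $|T|\le2s$. When $\theta_0$ moves to $\theta_0+\delta$, either penalty changes by at least

$$
\lambda(\|\delta\|_1-2\|\delta_T\|_1)\ge\lambda\|\delta\|_1-3\lambda\sqrt s\,\|\delta\|_2 .
$$

Let $\Phi(\delta)$ be the change in the penalized objective. Adding the last two displays and using $yw\le\kappa w^2+y^2/(4\kappa)$ gives, for $\|\delta\|_2\le r_0$,

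$$
\Phi(\delta)\ge\kappa\|\delta\|_2^2+\frac\lambda2\|\delta\|_1-D,\qquad D=\frac Rm+\frac{(b+3\lambda\sqrt s)^2}{4\kappa}. \tag{B.3}
$$

By the choice of $c_0$, $D\le\kappa r_0^2/4+o_p(1)$. With probability tending to one, $\Phi$ is therefore positive on the sphere $\|\delta\|_2=r_0$. As $\Phi$ is convex and $\Phi(0)=0$, it is then positive everywhere outside the ball as well.

So a minimizer exists, and every minimizer $\hat\delta$ lies in the ball and has $\Phi(\hat\delta)\le0$. By (B.3) and $1/m\le\lambda^2$,

$$
\kappa\|\hat\delta\|_2^2+\frac\lambda2\|\hat\delta\|_1\le D=O_p(s\lambda^2+b^2).\qquad∎
$$

## C Additional Technical Details

### C.1 Definitions and existing results

For a random variable, $\|V\|_{\psi_2}=\inf\{c>0:\mathbb Ee^{V^2/c^2}\le2\}$. This is a norm, and it is monotone in $|V|$. For a random vector, $\|Z\|_{\psi_2}=\sup_{\|v\|_2=1}\|v^\top Z\|_{\psi_2}$. The following bounds are standard (Vershynin, 2018, Chapter 2).

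**Lemma C1.**

*(a) $\|V\|_{L^8}\le2\|V\|_{\psi_2}$.*

*(b) If $\|U\|_{\psi_2}\|V\|_{\psi_2}\le a$ and $\varepsilon$ is a random sign independent of $(U,V)$, then $\mathbb Ee^{t\varepsilon UV}\le e^{a^2t^2}$ for $|t|\le1/a$.*

*Proof.* Part (a) follows from $y^8\le24(e^{y^2}-1)$. For (b), the inequality $e^{|uv|}\le(e^{u^2}+e^{v^2})/2$ gives $\mathbb Ee^{|UV|/a}\le2$. Comparing power series,

$$
\mathbb Ee^{t\varepsilon UV}=\mathbb E\cosh(tUV)\le1+a^2t^2\,\mathbb E(e^{|UV|/a}-1)\le e^{a^2t^2}.\qquad∎
$$

### C.2 The upper limit on $\lambda_\beta$ in Theorem 1

This example is not used in the proofs above. The link

$$
g(t)=\int_0^t\sum_{j\in\mathbb Z}e^{-(v-j^3)^2}\,dv
$$

satisfies Assumption 1b and maps $\mathbb R$ onto $\mathbb R$. It has $g'(\pm n^3)\ge1$ and $|g(\pm n^3)|=O(n)$.

Let the non-intercept coordinates of $W$ be independent random signs, with $\log(p+q)=o(n)$. Let $Y=g(n^3e_2^\top X)+\epsilon$, where $e_2$ is the second coordinate vector and $\epsilon$ is an independent standard normal variable. Then $\beta_0$ and $\gamma_0$ each have the single nonzero entry $n^3$, and Assumptions 1 and 2 hold.

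Take $\lambda_\beta=n^2$. At the intercept-only fit, every coordinate of the gradient of the second loss in (3) has absolute value at most $2N^{-1}\sum_i|\tilde Y_i|$. This is $O_p(n)$ by (A.1) and (A.2). Hence $\hat\beta_{-1}=0$ with probability tending to one, and $\|\hat\beta-\beta_0\|_2\ge n^3$. Without an upper limit on $\lambda_\beta$, Theorem 1 would assert that this error is $O_p(n^2)$.
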